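\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\def\P{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cX}{\mathcal{X}}

\title{Void probabilities and bootstrap inference for the total of a bounded finite population}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Design-based inference is usually justified one sampling design at a time, or for designs very close to rejective sampling. For bounded responses and a known design, we develop a general theory based on void probabilities, the probabilities that the sample misses a given set of units. Suppose that the sample has between $1$ and $n$ units and misses each set containing a fraction $a$ of the population with probability at most $2e^{-\nu a}$, where $\nu\le n$. We prove that one system of nonnegative weights then estimates every bounded mean with sub-Gaussian error of order $\min[1,\{\log(en/\nu)/\nu\}^{1/2}]$. Nothing else is assumed about the design, and for $1\le\nu\le n/3$ no estimator has a better rate over this class of designs. For every design with such sample sizes, void probabilities determine the best sub-Gaussian effective sample size, capped at $n$, up to a factor of order $\log^3 n$. We also consider designs of expected size $n_0$, with inclusion probabilities of a common order and bounded away from one, that satisfy a void bound of rate proportional to $n_0$. If their entropy is within $o(n_0)$ of that of Poisson sampling, there is a linear, asymptotically normal estimator whose asymptotic variance is at most the Horvitz--Thompson variance. A multinomial bootstrap is consistent for it when its variance is non-degenerate. The order $o(n_0)$ is sharp for intervals of this efficiency.
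\end{abstract}

\section{Introduction}

A bootstrap method for survey data has two tasks. It must rebuild the finite population from the sample, and it must reproduce the sampling distribution of a studentized estimator. Both are difficult when the units are selected with complicated dependence.

\citet{raowu} and \citet{booth} treated stratified random sampling. \citet{wkp} rebuilt the population from a multinomial distribution with inverse probability weights, and studied second-order accuracy under Poisson sampling, simple random sampling (SRS) and probability-proportional-to-size sampling with replacement. \citet{wpk} also covered stratified multi-stage sampling. \citet{wkp} suggested that the approach might extend to other designs under which the design-unbiased estimator has a limiting distribution. This leads to the question studied here: which properties of a design make each of the two tasks possible?

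General answers have required strong assumptions. \citet{hajek} proved asymptotic normality under rejective sampling, and \citet{berger} extended it to designs whose Kullback--Leibler divergence from rejective sampling tends to zero. A vanishing divergence is still the working meaning of ``high entropy''; see \citet{boistard} and \citet{chauvet}. Another approach uses negative dependence \citep{branden}, and a central limit theorem for strongly Rayleigh designs is given in \citet{srclt}. Exponential inequalities for rejective sampling were obtained by \citet{bertail}. On the negative side, \citet{jchen} showed that normality can fail even when the inclusion probabilities of the first two orders are those of SRS. These results concern the Horvitz--Thompson estimator and its close relatives.

The work closest to our treatment of the first task is \citet{cvv}. They allowed the weights to depend on the whole sample, and used semidefinite programming to approximate the best such weights for an arbitrary known design. Their result does not say how small the best error is, and they asked for interpretable properties of a design that guarantee a small error.

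We show that it is enough for the sample to be unlikely to miss any large set of units. Throughout, the responses are bounded and the design is known. Our contributions are as follows.
\begin{enumerate}
\item For non-empty samples of size at most $n$, an exponential bound on the void probabilities yields nonnegative weights with sub-Gaussian error (Theorem \ref{th:weights}). The bound holds in finite samples, and its rate, including a logarithmic factor, is optimal over the class (Theorem \ref{th:log}). Up to logarithmic factors, a void bound is necessary and sufficient for sub-Gaussian estimation under each individual design (Theorem \ref{th:equiv}).
\item Let the inclusion probabilities be of a common order and bounded away from one, with sum $n_0$. Under a void bound of rate proportional to $n_0$, the Poisson bootstrap of \citet{wkp}, applied to a suitable linear estimator with non-degenerate variance, is consistent whenever the divergence from Poisson sampling is $o(n_0)$ (Theorem \ref{th:boot}). Nothing is lost to first order relative to the Horvitz--Thompson estimator under the actual design (Theorem \ref{th:ht}). The order $o(n_0)$, and the slack that we allow in the void bound, cannot be relaxed if this efficiency is to be kept (Theorem \ref{th:sharp}).
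\end{enumerate}

Several tools are borrowed. Passing to a least favorable prior is also the basis of \citet{cvv}. Our key lemma combines the random approximation of an average, as in \citet{schapire}, with the change of measure used in PAC-Bayesian bounds \citep{catoni}. The idea that hitting sets can be used for estimation appears, in a computational setting, in \citet{andreev}. Weighting by sequential conditional probabilities goes back to \citet{raj} and is common in adaptive experiments \citep{lizhao}. The list-sequential description of a design is used by \citet{bondesson}.

Section 2 fixes the notation. Sections 3 and 4 address the two tasks in turn, Section 5 discusses limitations, and Section 6 contains all proofs.

\section{Sampling designs and estimates}

Let $U=\{1,\ldots,N\}$, and let $y=(y_1,\ldots,y_N)$ be a fixed finite population with total $Y$ and mean $\bar Y=Y/N$. We always assume that $y\in[-1,1]^N$; other bounded ranges follow by rescaling. A design is the distribution $\P$ of a random subset $S$ of $U$. It is known and does not depend on $y$. Let $I_i$ be the indicator of $i\in S$. An estimator is any function, possibly randomized, of $S$ and $\{y_i:i\in S\}$. It is \emph{linear} if it has the form $\sum_{i\in S}w_i(S)y_i$, with weights that do not depend on $y$.

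For $W\subset U$, write $a(W)=|W|/N$. The \emph{void probability} of $W$ is $\P(S\cap W=\emptyset)$. Under SRS of size $n$ it is at most $e^{-na(W)}$.

Given $\pi_1,\ldots,\pi_N\in(0,1)$, let $n_0=\sum_i\pi_i$, and let $\P_{Poi}$ be Poisson sampling with these probabilities. Define
$$
D=\KL(\P\,\|\,\P_{Poi}),
$$
where $\KL$ is the Kullback--Leibler divergence. The $\pi_i$ may be nominal values chosen by the sampler. If they are the inclusion probabilities $E(I_i)$, then $D$ is the entropy of $\P_{Poi}$ minus that of $\P$. In that case, $V_{HT}$ denotes the variance under $\P$ of the Horvitz--Thompson estimator $\hat Y_{HT}=\sum_iI_iy_i/\pi_i$.

Let $\sigma_i^2=(1-\pi_i)/\pi_i$. For a linear space $\cX\subset\mathbb{R}^N$ of known auxiliary variables, put
$$
V_{Poi}=\sum_{i=1}^N\sigma_i^2y_i^2,\qquad V_{\cX}=\min_{x\in\cX}\sum_{i=1}^N\sigma_i^2(y_i-x_i)^2 .
$$
Thus $V_\cX$ is the variance of the best difference estimator under Poisson sampling. The natural scale of a standard error is $s_N=Nn_0^{-1/2}$.

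\section{Rebuilding the population under an arbitrary design}

The first step of the multinomial bootstrap draws $N$ units from the sample with probabilities $\rho_i$, $i\in S$. The expected mean of the resulting population is
$$
\tilde Y=\sum_{i\in S}\rho_i(S)y_i,\qquad \rho_i(S)\ge0,\qquad\sum_{i\in S}\rho_i(S)=1 .
$$
We look for one choice of $\rho$ that works for all $y$. Consider two conditions.
\begin{enumerate}
\item[(C1)] There is an integer $n\le N$ such that $1\le|S|\le n$ with probability one.
\item[(C2)] There is $\nu\in(0,n]$ such that $\P(S\cap W=\emptyset)\le2\exp\{-\nu a(W)\}$ for all $W\subset U$.
\end{enumerate}

Condition (C2) concerns only whether a set is hit, and not how many times. It does not make inverse probability weighting work. For example, split $U$ into halves, and let a fair coin decide which half receives an SRS of size $3n/4$ and which an SRS of size $n/4$. Then (C2) holds with $\nu=n/2$, but the Horvitz--Thompson estimate of the proportion of units in the first half is $1/4$ or $3/4$. Here post-stratification repairs the estimator. The next theorem shows that a repair always exists, even when the design has no visible structure.

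\begin{thm}\label{th:weights}
Suppose that (C1) and (C2) hold, and let $n_e=c\nu/\log(en/\nu)$, where $c>0$ is a sufficiently small absolute constant. There are weights $\rho$, depending only on the design and on $S$, such that
\begin{equation}\label{eq:mgf}
E\exp\{t(\tilde Y-\bar Y)\}\le3\exp(t^2/n_e)
\end{equation}
for all $t\in\mathbb{R}$ and $y\in[-1,1]^N$. In particular, $\P(|\tilde Y-\bar Y|\ge x)\le6\exp(-n_ex^2/4)$ for all $x>0$.
\end{thm}

Hence $\tilde Y\pm2\{\log(6/\alpha)/n_e\}^{1/2}$ has coverage at least $1-\alpha$, for every $N$ and $\alpha$. If $\nu$ is of order $n$, this is Hoeffding's interval for SRS, up to constants. By Hoeffding's lemma, the mean of the multinomial bootstrap population also satisfies \eqref{eq:mgf}, with $t^2/(2N)$ added to the exponent. The same weights serve every bounded variable, including domain indicators and the indicators that define a distribution function.

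There is a converse for each design. Let $n_{eff}$ be the supremum of those $m\in[0,n]$ for which some estimator $\check Y$, linear or not, satisfies
$$
\P(|\check Y-\bar Y|\ge x)\le2\exp(-mx^2)\quad\text{for all }x>0\text{ and }y\in[-1,1]^N .
$$
Let $n_{void}$ be the largest $\nu\in[0,n]$ such that
\begin{equation}\label{eq:quad}
\P(S\cap W=\emptyset)\le2\exp\{-\nu a(W)^2\}\quad\text{for all }W\subset U .
\end{equation}

\begin{thm}\label{th:equiv}
There is an absolute constant $c>0$ such that, for every design satisfying (C1),
$$
\frac{c\,n_{void}}{\log^3(en)}\le n_{eff}\le2n_{void}.
$$
The lower bound is achieved by nonnegative weights that sum to one.
\end{thm}

A sample that misses a set cannot reveal its total. Theorem \ref{th:equiv} says that, up to logarithms, this is the only obstacle to sub-Gaussian estimation. The following result shows that the logarithm in Theorem \ref{th:weights} is needed.

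\begin{thm}\label{th:log}
Let $n$ be an integer and $1\le\nu\le n/3$. There exist $N$ and a design with equal inclusion probabilities that satisfies (C1) and (C2), under which every estimator $\check Y$ has
$$
\sup_{y\in[-1,1]^N}\P\left[|\check Y-\bar Y|\ge\frac1{12}\min\left\{1,\sqrt{\frac{\log(n/\nu)}{\nu}}\right\}\right]\ge\frac15 .
$$
\end{thm}

Since (C2) implies \eqref{eq:quad}, the choice $\nu=n^{1/2}$ shows that at least one factor $\log n$ is also needed in Theorem \ref{th:equiv}.

\section{Bootstrap method for designs of high entropy}

The interval of Section 3 has the right order of length, but it is conservative. We now seek asymptotically exact coverage, along a sequence of designs and populations indexed by $N$.

Any design can be carried out by visiting the units in order and selecting unit $i$ with probability
$$
p_i=\P(I_i=1\mid I_1,\ldots,I_{i-1}).
$$
The $p_i$ are determined by the design and $S$. They may be zero, so weighting by $1/p_i$ is not enough. Let $J_i$ be the indicator of $p_i\ge\pi_i/2$, and put
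$$
w_i=J_iI_i/p_i,\qquad H=\{i:J_i=0\},\qquad Y_H=\sum_{i\in H}y_i,
$$
with $w_i=0$ on $H$. The set $H$ is random and may contain no sampled unit. Its total will be estimated by the linear estimator $\hat Y_H$ of Lemma \ref{lem:hole} below.

Auxiliary variables enter through predictions from earlier units. Let $\cX$ have dimension $k$, and put $\delta=\{(D+k+1)/n_0\}^{1/4}$, which tends to zero under our conditions. Let $B$ be the orthogonal projection onto $\{(\sigma_ix_i)_{i\in U}:x\in\cX\}$. Factor $\mathrm{Id}-(1-\delta)B=R^{\top}R$, where $R$ is lower triangular with positive diagonal, and set $L=\mathrm{diag}(R)-R$. Define
$$
h(r)=r\log r-r+1,\qquad d_i=E\,h(p_i/\pi_i),
$$
and let $U_1$ be the set of units with $d_i\le\delta^2$ and $\sum_jL_{ij}^2\le\delta n_0/N$. The predictions and residuals are
$$
m_i=1(i\in U_1)\,\sigma_i^{-1}\sum_{j<i}L_{ij}\sigma_jw_jy_j,\qquad e_i=y_i-m_i .
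$$
If $\cX=\{0\}$, all $m_i$ are zero. We use
$$
\hat Y=\sum_{i=1}^N(J_im_i+w_ie_i)+\hat Y_H,\qquad \hat V=\sum_{i=1}^N(1-p_i)w_i^2e_i^2 .
$$
The estimator $\hat Y$ is linear. To approximate the distribution of $T=\hat V^{-1/2}(\hat Y-Y)$, we apply the Poisson bootstrap of \citet{wkp} to the pairs $(e_i,p_i)$, $i\in S\setminus H$.
\begin{enumerate}
\item[Step 1.] Draw counts $N_i^*$, $i\in S\setminus H$, from the multinomial distribution with $N$ trials and probabilities $w_i/\sum_jw_j$.
\item[Step 2.] Draw $n_i^*\sim\mathrm{Bin}(N_i^*,p_i)$ independently, and compute
$$
T^*=\frac{\sum_i(n_i^*/p_i-N_i^*)e_i}{\{\sum_in_i^*(1-p_i)e_i^2/p_i^2\}^{1/2}} .
$$
\item[Step 3.] Repeat both steps to find the quantiles $q^*_\beta$ of $T^*$, and report
\begin{equation}\label{eq:ci}
\big(\hat Y-q^*_{1-\alpha/2}\hat V^{1/2},\ \hat Y-q^*_{\alpha/2}\hat V^{1/2}\big).
\end{equation}
\end{enumerate}
Undefined statistics are set to zero, and Monte Carlo error is ignored. We write $\P^*$ for probability over Steps 1 and 2 given the sample. The conditions are as follows.
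\begin{enumerate}
\item[(C3)] $n_0\to\infty$, and there are positive constants $C_1,C_2,\kappa$ such that $C_1\le N\pi_i/n_0\le C_2$ and $\pi_i\le1-\kappa$ for all $i$.
\item[(C4)] $D=o(n_0)$.
\item[(C5)] Either $D=o(n_0^{1/2})$, or there are a constant $c_0\in(0,1]$ and $0\le\lambda=o(n_0^{1/2})$ such that
\begin{equation}\label{eq:void}
\P(S\cap W=\emptyset)\le\exp\{\lambda-c_0n_0a(W)\}\quad\text{for all }W\subset U .
\end{equation}
\end{enumerate}

Condition (C3) is standard. Under (C3), designs with vanishing divergence from the corresponding rejective design have $D=O(\log n_0)$, so they satisfy (C4) and (C5). Bound \eqref{eq:void} holds with $\lambda=0$ whenever the void probabilities are at most $\prod_{i\in W}(1-\pi_i)$, as they are for negatively associated indicators with means $\pi_i$.

For a wider example, start from stratified SRS with $o(n_0)$ strata, sample sizes $n_h$, and inclusion probabilities $\pi_i$ satisfying (C3). Redraw the sample until it passes an \emph{arbitrary} known rule whose acceptance probability is $e^{-\lambda}$, with $\lambda=o(n_0^{1/2})$. Then \eqref{eq:void} holds. A binomial variable with integer mean $n_h\ge1$ equals its mean with probability at least $(8n_h)^{-1/2}$, so $D\le\lambda+\sum_h\log(8n_h)/2=o(n_0)$. This includes balancing rules of the type studied by \citet{fuller}, under which the unadjusted estimator can have a non-normal limit \citep{ldr}.

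\begin{lemma}\label{lem:hole}
Suppose that (C3)--(C5) hold. There is a linear estimator $\hat Y_H$ such that $\sup_yE|\hat Y_H-Y_H|=o(s_N)$. If $D=o(n_0^{1/2})$, one may take $\hat Y_H=0$.
\end{lemma}

This is where the void bound is used. When $D$ is much larger than $n_0^{1/2}$, the total $Y_H$ can be much larger than a standard error, but it can still be recovered from the rest of the sample.

\begin{thm}\label{th:boot}
Suppose that (C3)--(C5) hold and $k=o(n_0)$. There are non-random $V=V(y)\ge0$, with $V\le V_\cX+o(s_N^2)$ uniformly in $y$ and $V=V_{Poi}$ if $\cX=\{0\}$, such that the following hold for every sequence of populations in $[-1,1]^N$.
\begin{enumerate}
\item[(i)] $\hat V=V+o_p(s_N^2)$. If $V/s_N^2\to\sigma^2\ge0$, then $(\hat Y-Y)/s_N\to N(0,\sigma^2)$ in distribution.
\item[(ii)] If $\liminf V/s_N^2>0$, then $T\to N(0,1)$ in distribution,
$$
\sup_z|\P^*(T^*\le z)-\P(T\le z)|=o_p(1),
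$$
and the coverage of \eqref{eq:ci} tends to $1-\alpha$.
\end{enumerate}
\end{thm}

A design is usually made to differ from Poisson sampling in order to gain precision, and that gain should not be lost. Let $z_{1-\alpha/2}$ be the normal quantile. Call a sequence of intervals \emph{efficient} if the limit inferior of its smallest coverage over $[-1,1]^N$ is at least $1-\alpha$, and its half-length is at most $z_{1-\alpha/2}V_{HT}^{1/2}+o_p(s_N)$ uniformly in $y$.

\begin{thm}\label{th:ht}
Suppose that (C3)--(C5) hold with $\pi_i=E(I_i)$. There is a space $\cX_0$ of dimension $o(n_0)$, depending only on the design, such that every $\cX\supset\cX_0$ of dimension $o(n_0)$ gives
$$
V\le\min(V_{HT},V_{Poi})+o(s_N^2)
$$
uniformly in $y$. For some non-random $\epsilon_N\to0$, the intervals $\hat Y\pm(z_{1-\alpha/2}\hat V^{1/2}+\epsilon_Ns_N)$ are efficient.
\end{thm}

The last statement needs no lower bound on $V$. Neither theorem assumes that $\hat Y_{HT}$ has a limiting distribution or that $V_{HT}$ can be estimated. We finish by showing that the orders in (C4) and (C5) are sharp.

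\begin{thm}\label{th:sharp}
Let $n_0\to\infty$ through integers, and let $N=qn_0$ for integers $q=q_N\ge2$. Fix $\epsilon\in(0,1)$ and $\alpha\in(0,1/4)$. In each of the following cases there are designs with inclusion probabilities $1/q$ under which no sequence of intervals is efficient:
\begin{enumerate}
\item[(i)] $D\le\epsilon n_0^{1/2}$, and \eqref{eq:void} holds with $c_0=1$ and $\lambda\le\epsilon n_0^{1/2}$;
\item[(ii)] $D\le\epsilon n_0$, and \eqref{eq:void} holds with $c_0=1$ and $\lambda=0$.
\end{enumerate}
\end{thm}

\section{Conclusion}

For bounded responses and a known design, the two tasks of the survey bootstrap depend on different features of the design. Void probabilities determine, up to logarithms, the best sub-Gaussian accuracy for population means. Under (C3) and a void bound, an entropy within $o(n_0)$ of the maximum also permits studentization and a consistent bootstrap, without loss of precision.

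The results have limits. The weights in Section 3, and those of Lemma \ref{lem:hole} when they are not zero, come from convex programs whose size can be exponential in $N$. We give no fast algorithm for them or for the $p_i$, and we have not optimized constants or run simulations. The bootstrap result is of first order only. Cluster designs generally violate (C4), although Section 3 applies to them. The best power of the logarithm in Theorem \ref{th:equiv} lies between one and three and remains open.

\section{Supplement}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The letter $C$ denotes a constant that may change from line to line. It is absolute in Section 6.1, and may depend on $C_1,C_2,\kappa,c_0$ in Section 6.2. We use two standard facts. First, for probabilities $\mu,\mu'$ and a function $F$ on a finite set,
\begin{equation}\label{eq:dv}
E_{\mu'}F\le\KL(\mu'\|\mu)+\log E_\mu e^F .
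\end{equation}
Second, suppose that a continuous function is convex in one argument, which ranges over a convex Euclidean set, and linear in another, which ranges over a finite-dimensional simplex. Then the infimum over the first and the maximum over the second can be interchanged \citep{sion}.

\subsection{Proofs for Section 3}

The key lemma says that an average of random vectors that is small on the sample cannot be large on much of the population, unless the averaging distribution is far from a fixed one.

\begin{lemma}\label{lem:key}
Suppose that $\P(S\cap W=\emptyset)\le\exp\{\lambda-\nu a(W)\}$ for all $W$, where $0<\nu\le N$. Let $\mu$ be a probability on a finite set $\Omega$, and let $\theta:\Omega\to\mathbb{R}^N$. Fix $u\in\mathbb{R}$, $0<\gamma\le2M$ and $\tau\ge1$. There is $Z=Z(S)>0$, with $EZ\le1$, that has the following property. For every $S$, and every probability $\mu'$ such that $E_{\mu'}\theta_j^2\le M^2$ for $j\in U$ and $b_j:=E_{\mu'}\theta_j\le u$ for $j\in S$,
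$$
\nu\,a(\{j:b_j\ge u+\gamma\})\le8\left\{\lambda+\log Z+|S|e^{-\tau}+204\,\tau M^2\gamma^{-2}\KL(\mu'\|\mu)\right\}.
$$
\end{lemma}

\begin{proof}
Given $W$, form $W'$ by keeping each of its elements independently with probability $1/2$. Since $(1+e^{-x})/2\le e^{-x/4}$ for $0\le x\le1$,
\begin{equation}\label{eq:laplace}
E\,2^{-|S\cap W|}=\P(S\cap W'=\emptyset)\le e^\lambda\left(\frac{1+e^{-\nu/N}}2\right)^{|W|}\le e^{\lambda-\nu a(W)/4}.
\end{equation}

Put $k_1=\lceil2\tau\rceil$ and $k_2=\lceil64M^2/\gamma^2\rceil$, so that $k_1k_2\le204\tau M^2/\gamma^2$. Split $\omega\in\Omega^{k_1k_2}$ into $k_1$ blocks of length $k_2$. Let $W_\omega$ be the set of $j$ for which at least half of the block averages of $\theta_j$ exceed $u+\gamma/2$. Define
$$
F(S,\omega)=\nu a(W_\omega)/4-|S\cap W_\omega|\log2-\lambda,\qquad Z(S)=E_{\mu^{\otimes k_1k_2}}e^{F(S,\omega)} .
$$
By \eqref{eq:laplace}, $EZ\le1$.

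Now let the coordinates of $\omega$ be independent with law $\mu'$. By Chebyshev's inequality, a block average differs from $b_j$ by $\gamma/2$ or more with probability at most $1/16$. This happens in at least half of the blocks with probability at most $2^{k_1}16^{-k_1/2}\le e^{-\tau}$. Thus each $j\in S$ belongs to $W_\omega$ with probability at most $e^{-\tau}$, and each $j$ with $b_j\ge u+\gamma$ belongs to it with probability at least $1/2$. The expectation of $F$ is therefore at least
$$
\nu\,a(\{j:b_j\ge u+\gamma\})/8-|S|e^{-\tau}-\lambda .
$$
By \eqref{eq:dv}, it is at most $\log Z+k_1k_2\KL(\mu'\|\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:weights}]
We prove \eqref{eq:mgf} in two cases. In Case 1, (C2) holds and $n_e=c\nu/\log(en/\nu)$. In Case 2, which is needed for Theorem \ref{th:equiv}, \eqref{eq:quad} holds with $0<\nu\le n$ and $n_e=c\nu/\log^3(en)$. We take $c\le1$, so $n_e\le n$.

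\emph{Reduction to a prior.} Let $\mathcal T$ be a finite subset of $\mathbb{R}$, and let $\Omega=\{-1,1\}^N\times\mathcal T$. For $(y,t)\in\Omega$, put $\theta_j=t(y_j-\bar Y)$ and
$$
\ell(\rho;y,t)=\exp\{-\langle\rho,\theta\rangle-t^2/n_e\}=\exp\{t(\bar Y-\tilde Y)-t^2/n_e\}.
$$
For a probability $\mu$ on $\Omega$, let $\Gamma(S)$ be the minimum of $\log E_\mu\ell$ over probability vectors $\rho$ on $S$. We will show that
\begin{equation}\label{eq:goal}
Ee^{\Gamma(S)}\le3\quad\text{for every }\mu .
\end{equation}
Since $\ell$ is convex in $\rho$, the minimax theorem then gives weights $\rho(S)$ with $E\ell\le3$ at every point of $\Omega$. The possible systems of weights form a compact set, so by the finite intersection property one system works for all real $t$. Convexity in $y$ extends the bound to $[-1,1]^N$. This is \eqref{eq:mgf}, and the tail bound follows from Markov's inequality with $t=\pm n_ex/2$.

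\emph{Optimality condition.} Fix $\mu$ and $S$, and let $\rho$ attain $\Gamma(S)$. Let $\mu'$ have density $e^{-\Gamma}\ell$ with respect to $\mu$. Put $b=E_{\mu'}\theta$ and $\Delta=-\langle\rho,b\rangle$. The gradient of $\log E_\mu\ell$ at $\rho$ is $-b$. Optimality of $\rho$, and the definitions of $\theta$ and $\mu'$, give
\begin{equation}\label{eq:kkt}
b_j\le-\Delta\ \ (j\in S),\qquad\sum_{j\in U}b_j=0,\qquad\Delta=\Gamma+E_{\mu'}t^2/n_e+\KL(\mu'\|\mu).
\end{equation}

\emph{Tail bound.} Fix $K\ge1$, and let $\mathcal E_K$ be the event that $\Gamma>0$ and $K\le\Delta<2K$. We claim that
\begin{equation}\label{eq:EK}
\P(\mathcal E_K)\le1.6\,e^{-3K}.
\end{equation}
Put $M^2=8Kn_e$. On $\mathcal E_K$, \eqref{eq:kkt} gives $\KL(\mu'\|\mu)\le2K$ and $E_{\mu'}\theta_j^2\le4E_{\mu'}t^2\le M^2$. In particular $|b_j|\le M$. As $S$ is not empty, $\mathcal E_K$ is empty unless $K\le M$, which we now assume.

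Let $\gamma_l=2^{l-1}K$ for $0\le l\le l_0$, where $l_0$ is the largest integer with $2^{l_0-1}K\le2M$. Then
\begin{equation}\label{eq:range}
4^{l_0}K\le128n_e .
\end{equation}
Put $a_l=a(\{j:b_j\ge-K+\gamma_l\})$. Every $x\le2M$ satisfies $x\le\gamma_0+\sum_l\gamma_l1(x\ge\gamma_l)$. Apply this to $x=b_j+K$ and average over $U$. Since $b$ has average zero,
\begin{equation}\label{eq:one}
1\le\sum_{l=0}^{l_0}2^la_l\quad\text{on }\mathcal E_K .
\end{equation}

For each $l$ we apply Lemma \ref{lem:key} with $u=-K$ and $\gamma=\gamma_l$. Its other parameters are non-random and are specified below. Call the resulting variable $Z_l$. By Markov's inequality, outside an event of probability at most $e^{-3K}/(1-e^{-1})\le1.6e^{-3K}$, we have $\log Z_l\le3K+l_0-l$ for all $l$. Suppose that these inequalities and $\mathcal E_K$ both hold. By \eqref{eq:range},
\begin{equation}\label{eq:costs}
\log2+\log Z_l\le4K4^{l_0-l}\le512n_e4^{-l},\qquad M^2\gamma_l^{-2}\KL(\mu'\|\mu)\le64n_e4^{-l}.
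\end{equation}

In Case 1, take $\lambda=\log2$ and $\tau=\tau_l=\log(e4^ln/n_e)$. Then $|S|e^{-\tau_l}\le n_e4^{-l}$, so the lemma and \eqref{eq:costs} give $\nu a_l\le C\tau_ln_e4^{-l}$. Hence
$$
\sum_l2^la_l\le C\,\frac{n_e}{\nu}\log\frac{en}{n_e}\le Cc\{2+\log(1/c)\}.
$$

In Case 2, take $\tau=\log(128n)$ and $\beta_l=2^{-l}(\tau n_e/\nu)^{1/2}$, which is at most one for small $c$. Since $a^2\ge\beta_la-\beta_l^2$, the hypothesis of the lemma holds with $\log2+\nu\beta_l^2$ and $\nu\beta_l$ in place of $\lambda$ and $\nu$. By \eqref{eq:range}, $|S|e^{-\tau}\le1/128\le n_e4^{-l}$. The lemma and \eqref{eq:costs} give $\nu\beta_la_l\le C\nu\beta_l^2$. Also $l_0+1\le C\log(en)$, so
$$
\sum_l2^la_l\le C(l_0+1)(\tau n_e/\nu)^{1/2}\le Cc^{1/2}.
$$

In both cases, a small enough absolute $c$ contradicts \eqref{eq:one}. This proves \eqref{eq:EK}.

If $\Gamma>x\ge1$, then $\Delta>x$ by \eqref{eq:kkt}, so $\mathcal E_K$ occurs for some $K\in\{x,2x,4x,\ldots\}$. Summing \eqref{eq:EK} gives $\P(\Gamma>x)\le2e^{-3x}$. Therefore $Ee^\Gamma\le e+\int_1^\infty2e^{-2x}dx<3$, which is \eqref{eq:goal}.
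\end{proof}

\begin{proof}[Proof of Theorem \ref{th:equiv}]
Note that $n_{void}\ge\log2>0$. The lower bound follows from Case 2 above, because $\min(1,6e^{-x})\le2e^{-x/3}$.

For the upper bound, let $\check Y$ satisfy the defining inequality with parameter $m$, and fix a non-empty $W$. The populations $1_W$ and $-1_W$ have means $\pm a(W)$, and they give the same data when $S\cap W=\emptyset$. On that event, $\check Y$ errs by at least $a(W)$ for one of them. Hence
$$
\P(S\cap W=\emptyset)\le\min\{1,4e^{-ma(W)^2}\}\le2e^{-ma(W)^2/2},
$$
and $n_{void}\ge m/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:log}]
Put $\Lambda=\log(n/\nu)>1$ and $\eta=\min\{1,(\Lambda/\nu)^{1/2}\}/4$. Identify $U$ with $\{-1,1\}^d$, where $d$ is large. Draw $u$ uniformly from $U$. Given $u$, draw $v^1,\ldots,v^n$ independently, each with independent coordinates of means $\eta u_1,\ldots,\eta u_d$. Let $S=\{v^1,\ldots,v^n\}$. Condition (C1) holds, and the inclusion probabilities are equal by symmetry.

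To verify (C2), we use the reverse hypercontractive inequality of \citet{mossel}. If $a(A)=e^{-s^2/2}$ and $a(W)=e^{-t^2/2}$ with $s,t\ge0$, it states that
$$
\P(u\in A,\ v^1\in W)\ge\exp\left\{-\frac{s^2+2\eta st+t^2}{2(1-\eta^2)}\right\}.
$$
Let $a=a(W)$. We may assume that $a\ge1/(2\nu)$, since otherwise (C2) is trivial. Take $A=\{u:\P(v^1\in W\mid u)\le\nu a/n\}$. The void probability of $W$ is at most $a(A)+e^{-\nu a}$, so it suffices to show that $a(A)\le e^{-\nu a}$.

Suppose not. Then $s^2\le2\nu a$, $t^2\le2\log(2\nu)\le2\nu$, and $s^2t^2\le4\nu a\log(1/a)\le2\nu$. The left side of the last display is at most $a(A)\nu a/n=\exp(-s^2/2-t^2/2-\Lambda)$. It follows that
$$
\Lambda\le\frac{\eta^2s^2+2\eta st+\eta^2t^2}{2(1-\eta^2)}\le3\eta^2\nu+2\eta\nu^{1/2}\le\frac{3\Lambda}{16}+\frac{\Lambda^{1/2}}2<\Lambda,
$$
a contradiction.

For the lower bound, fix $\zeta\in\{-\eta,\eta\}$ and generate a population as follows. Choose $j$ uniformly from $\{1,\ldots,d\}$, and then let $y_v$, $v\in U$, be independent signs with means $(\zeta+v_j)/2$. As $d\to\infty$, we have $\bar Y=\zeta/2+o_p(1)$, and $v^1,\ldots,v^n$ are distinct with probability tending to one.

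Given distinct labels, the law of the $n$ responses is an average over $j$ of product laws determined by the columns $(v_j^1,\ldots,v_j^n)$. The columns are independent and identically distributed. By the law of large numbers, this conditional law on $\{-1,1\}^n$ converges in probability to
$$
\tfrac12\Pi_{(\zeta+\eta)/2}+\tfrac12\Pi_{(\zeta-\eta)/2},
$$
where $\Pi_x$ is the law of $n$ independent signs with mean $x$. For both values of $\zeta$, the limit has the component $\Pi_0/2$. Hence the two probabilities of $|\check Y-\zeta/2|\ge\eta/2$ sum to at least $1/2-o(1)$, uniformly over estimators. For large $d$, one value of $\zeta$, and therefore some fixed population, gives $\P(|\check Y-\bar Y|\ge\eta/3)\ge1/5$.
\end{proof}

\subsection{Proofs for Section 4}

Let $f=n_0/N$, so that $s_N^2=N/f=n_0/f^2$. By (C3), $\sigma_i^2$ and $1/\pi_i$ lie between constant multiples of $1/f$. Write $t_i=\sigma_iy_i$; then $t_i^2\le C/f$ and $\|t\|\le Cs_N$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

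Put $r_i=p_i/\pi_i$ and $\xi_i=w_i-J_i$. The $\xi_i$ are martingale differences for the filtration generated by $I_1,\ldots,I_N$, and $p_i,J_i,m_i$ are predictable. We have $w_i\le2/\pi_i$ and $|\xi_i|\le2/\pi_i$. The conditional variance of $\xi_i$ is $v_i=J_i(1-p_i)/p_i\le2/\pi_i$.

The divergence between Bernoulli laws with means $p$ and $\pi$ is $\pi h(p/\pi)+(1-\pi)h\{(1-p)/(1-\pi)\}$, and $h\ge0$. The chain rule for divergence therefore gives
\begin{equation}\label{eq:chain}
\sum_i\pi_id_i\le D,\qquad\sum_id_i\le CD/f .
\end{equation}
Moreover, $h(r)\ge(r^{1/2}-1)^2$. For $r<1/2$ we have $1\le4|r^{1/2}-1|$, and for $r\ge1/2$ we have $|1/r-1|\le4|r^{1/2}-1|$. Consequently,
\begin{equation}\label{eq:basic}
\P(J_i=0)\le16d_i,\qquad E|v_i-\sigma_i^2|\le4d_i^{1/2}/\pi_i,\qquad Er_i\le2+2d_i .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:hole}]
By \eqref{eq:chain} and \eqref{eq:basic}, $E|H|\le CD/f$. This is $o(s_N)$ if $D=o(n_0^{1/2})$, which proves the last assertion.

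Now assume \eqref{eq:void}. Put $\nu=c_0n_0$ and $\epsilon=\max\{Ea(H),1/\nu\}$. Then $\epsilon\to0$ by (C4), and $E|S|\le2n_0+2D\le C\nu$ for large $N$. The expected absolute error is convex in $y$ and in the weights. By the minimax theorem, it suffices to show that $E\,\Xi(S)=o(s_N)$ uniformly over probabilities $\mu$ on $\{-1,1\}^N$. Here $\Xi(S)$ is the distance in $L^1(\mu)$ from $Y_H$ to the span of the coordinate functions $y_j$, $j\in S$. The loss is even in $y$, so we may take $\mu$ to be symmetric.

By duality in $L^1(\mu)$, there is a function $g$, depending on $S$, such that
$$
|g|\le1,\qquad E_\mu(gy_j)=0\ \ (j\in S),\qquad\Xi(S)=E_\mu(gY_H).
$$
Replacing $g$ by its odd part preserves these properties. Then $\mu'=(1+g)\mu$ is a probability with $\KL(\mu'\|\mu)\le\log2$. The numbers $b_j=E_{\mu'}y_j=E_\mu(gy_j)$ vanish on $S$, and $\Xi(S)=\sum_{j\in H}b_j$.

Let $\gamma_l=2^l(\epsilon\nu)^{-1/2}$, for those $l\ge0$ with $\gamma_l\le1$, and put $a_l=a(\{j:b_j\ge\gamma_l\})$. Since $b_j\le1$,
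$$
\Xi(S)/N\le\gamma_0a(H)+\sum_l\gamma_la_l .
$$
Apply Lemma \ref{lem:key} with $\theta=y$, $M=1$, $u=0$, $\gamma=\gamma_l$ and $\tau_l=\log(e\nu\gamma_l^2)=\log(e4^l/\epsilon)$. Taking expectations and using $E\log Z\le0$ gives $\nu Ea_l\le C(\lambda+\tau_l/\gamma_l^2)$. Thus
$$
E\,\Xi(S)/N\le C\left\{\lambda/\nu+(\epsilon/\nu)^{1/2}\log(e/\epsilon)\right\}=o(n_0^{-1/2}),
$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:boot}]
All bounds below are uniform in $y$. We have $\delta\to0$, $k\le\delta^4n_0$ and $\sum_id_i\le C\delta^4N$.

\emph{The variance.} Since $\|R\|\le1$, we have $0<R_{ii}\le1$ and $\|L\|\le2$. Since $\mathrm{tr}(R^\top R)\le N$ and $\det(R^\top R)=\delta^k$,
\begin{equation}\label{eq:frob}
\|L\|_F^2\le\sum_i(1-R_{ii}^2)\le-\sum_i\log R_{ii}^2=k\log(1/\delta)\le\delta^3n_0 .
\end{equation}
It follows that $|U\setminus U_1|\le C\delta^2N$. Let $\bar m_i$ be obtained from $m_i$ by replacing every $w_j$ by one. Define
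$$
\bar e_i=y_i-\bar m_i,\qquad V=\sum_i\sigma_i^2\bar e_i^2 .
$$
Then $V=V_{Poi}$ if $\cX=\{0\}$, and in general $V\le\|t-Lt\|^2+C\delta^2s_N^2$. Now $t-Lt=Rt+\{\mathrm{Id}-\mathrm{diag}(R)\}t$. The first term has squared norm $V_\cX+\delta\|Bt\|^2$. By \eqref{eq:frob}, the second has squared norm at most $C\delta^3n_0/f\le C\delta^3s_N^2$. Hence $V\le V_\cX+o(s_N^2)=O(s_N^2)$.

\emph{The predictions.} Write $w_j-1=\xi_j-(1-J_j)$. Orthogonality of the $\xi_j$, \eqref{eq:basic} and \eqref{eq:frob} give
\begin{equation}\label{eq:pred}
\sum_i\sigma_i^2E(m_i-\bar m_i)^2\le2\sum_{i,j}L_{ij}^2t_j^2E\xi_j^2+2\|L\|^2\sum_jt_j^2\,\P(J_j=0)\le C\delta^3s_N^2 .
\end{equation}
By the definition of $U_1$ and the Cauchy--Schwarz inequality, $|\bar m_i|\le C(\delta n_0)^{1/2}$. Therefore
\begin{equation}\label{eq:max}
b_N:=\max_i2|\bar e_i|/\pi_i=o(s_N).
\end{equation}

\emph{Part (i).} By construction,
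$$
\hat Y-Y=\sum_i\xi_i\bar e_i-\sum_i\xi_i(m_i-\bar m_i)+(\hat Y_H-Y_H).
$$
The second sum is a martingale whose variance is $o(s_N^2)$ by \eqref{eq:pred}. The last term is $o_p(s_N)$ by Lemma \ref{lem:hole}. The first sum has increments bounded by $b_N$. For its conditional variance, use \eqref{eq:basic} on $U_1$ and $|\bar e_i|\le1$ elsewhere to obtain
\begin{equation}\label{eq:qv}
E\Big|\sum_iv_i\bar e_i^2-V\Big|\le C\delta V+C|U\setminus U_1|/f=o(s_N^2).
\end{equation}
A martingale array whose increments are bounded by constants tending to zero, and whose conditional variance converges in probability to a constant $\sigma^2$, converges in distribution to $N(0,\sigma^2)$ \citep[Section 3.2]{hallheyde}. This proves the limit law.

The variables $(1-p_i)w_i^2\bar e_i^2$ lie in $[0,b_N^2]$ and have conditional means $v_i\bar e_i^2$. Their sum thus differs from $\sum_iv_i\bar e_i^2$ by a martingale with variance at most $Cb_N^2V=o(s_N^4)$. Also, by \eqref{eq:pred},
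\begin{equation}\label{eq:res}
E\sum_iw_i^2(e_i-\bar e_i)^2\le\sum_i\frac2{\pi_i}E(m_i-\bar m_i)^2=o(s_N^2).
\end{equation}
Together with \eqref{eq:qv} and the triangle inequality for weighted Euclidean norms, these facts give $\hat V=V+o_p(s_N^2)$.

\emph{Part (ii).} Applying (i) along subsequences on which $V/s_N^2$ converges shows that $T\to N(0,1)$.

Let $\hat N=\sum_iw_i$, $V^*=N\hat V/\hat N$ and $\hat b=\max_iw_i|e_i|$. We have $E\hat N\le N$, and $\hat b=o_p(s_N)$ by \eqref{eq:max} and \eqref{eq:res}. Hence $\hat b^2/V^*=o_p(1)$.

Steps 1 and 2 amount to $N$ independent repetitions of one experiment: choose $i$ with probability $w_i/\hat N$, and then draw $I^*\sim\mathrm{Ber}(p_i)$. The numerator of $T^*$ is the sum of the variables $(I^*/p_i-1)e_i$. These have mean zero and variance $V^*/N$, and are bounded by $\hat b$. By the Berry--Esseen theorem, the standardized numerator is within $C\hat b/(V^*)^{1/2}$ of the normal law in Kolmogorov distance.

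The squared denominator is a sum of $N$ independent variables in $[0,\hat b^2]$ with mean $V^*/N$. Its ratio to $V^*$ therefore has mean one and variance at most $\hat b^2/V^*$. Thus the conditional distribution function of $T^*$ converges uniformly, in probability, to the standard normal one. Its quantiles converge as well, and the coverage statement follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ht}]
We project the Horvitz--Thompson error $X=\hat Y_{HT}-Y$ onto the orthogonal variables $\xi_i$. Put $\eta=\{(D+1)/n_0\}^{1/4}\to0$. Let $g_{ij}=E(\xi_ir_j)$ for $i<j$, and $g_{ij}=0$ otherwise. Then
\begin{equation}\label{eq:cov}
E(X\xi_i)=c_iy_i+\sum_jg_{ij}y_j,\qquad c_i=E\{J_i(1-p_i)\}/\pi_i .
\end{equation}
Since $Ep_i=\pi_i$, \eqref{eq:basic} gives $|c_i-\sigma_i^2|\le16d_i/\pi_i$.

We first bound the $g_{ij}$. Let $\psi(x)=\min(x^2,|x|)$. Fix $j$, let $u_i=\max\{-1,\min(1,g_{ij})\}$, and put
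$$
F=\sum_{i<j}\pi_i(u_i\xi_i/4-u_i^2/8).
$$
Since $e^x\le1+x+x^2$ for $|x|\le1$ and $v_i\le2/\pi_i$, successive conditioning gives $Ee^F\le1$. The inequality $rx\le h(r)+e^x-1$ then gives $E(r_jF)\le d_j$. As $Er_j=1$ and $u_i^2\le u_ig_{ij}=\psi(g_{ij})$, we obtain $\sum_i\pi_i\psi(g_{ij})\le8d_j$. By \eqref{eq:chain},
\begin{equation}\label{eq:psi}
\sum_{i,j}\psi(g_{ij})\le CD/f^2\le C\eta^4N/f .
\end{equation}

Let $U_0$ be the set of $i$ with $d_i\le\eta^2$ and $\sum_j\psi(g_{ij})\le\eta/f$. By \eqref{eq:chain} and \eqref{eq:psi}, $|U\setminus U_0|\le C\eta^2N$. Define the matrix
$$
A_{ij}=\frac{g_{ij}}{\sigma_i\sigma_j}\,1(i\in U_0,\ |g_{ij}|\le1).
$$
Then $\|A\|_F^2\le CD$. For $i\in U_0$, the terms of \eqref{eq:cov} with $|g_{ij}|>1$ contribute at most $\eta/f$ in absolute value. Hence, for $i\in U_0$,
$$
|E(X\xi_i)/\sigma_i-(t+At)_i|\le C\eta\sigma_i,\qquad E\xi_i^2\le(1+C\eta)\sigma_i^2 .
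$$
Apply Bessel's inequality to the $\xi_i$, $i\in U_0$. The coordinates of $t+At$ outside $U_0$ equal those of $t$ and have norm at most $C\eta s_N$. We obtain
$$
\|t+At\|\le(1+C\eta)V_{HT}^{1/2}+C\eta s_N .
$$

Let $\mathcal L$ be spanned by the left singular vectors of $A$ whose singular values exceed $\eta$. Its dimension is at most $CD/\eta^2=o(n_0)$, and $At$ is within $\eta\|t\|$ of $\mathcal L$. Put $\cX_0=\{x:(\sigma_ix_i)_{i\in U}\in\mathcal L\}$. Then
$$
V_{\cX_0}^{1/2}\le\|t+At\|+\eta\|t\| .
$$
Since also $V_{\cX_0}\le V_{Poi}\le Cs_N^2$, we get $V_{\cX_0}\le\min(V_{HT},V_{Poi})+o(s_N^2)$. The first assertion follows from Theorem \ref{th:boot} and $V_\cX\le V_{\cX_0}$.

For fixed $\epsilon>0$, consider $\hat Y\pm(z_{1-\alpha/2}\hat V^{1/2}+\epsilon s_N)$. Apply Theorem \ref{th:boot}(i) along subsequences on which $V/s_N^2$ converges, allowing the limit zero. This shows that the limit inferior of the smallest coverage is at least $1-\alpha$. By a diagonal argument, the same holds for some $\epsilon_N\to0$. The bound on the half-length follows from the first assertion and $\hat V=V+o_p(s_N^2)$.
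\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Here $f=1/q$ and $s_N=qn_0^{1/2}$.

(i) Let $b=\lfloor\epsilon n_0^{1/2}/2\rfloor$, and fix a set $W_0$ of $qb$ units. With probability $1/2$, select nothing from $W_0$; otherwise use Poisson sampling with probability $2f$ there. Independently, use Poisson sampling with probability $f$ outside $W_0$. The Bernoulli laws with means $0$ and $2f$ have divergence at most $f/(1-f)\le2f$ from the one with mean $f$. By convexity, $D\le2b$. The void probability of any $W$ is at most $\exp(b-f|W|)$.

When $y=0$, we have $V_{HT}=0$, so an efficient interval has length $o_p(s_N)$. If $W_0$ is missed, the populations $0$, $1_{W_0}$ and $-1_{W_0}$ give the same data. The last two have totals $\pm qb$, which are of exact order $s_N$. On this event, the interval therefore contains both totals with probability $o(1)$. One of the two populations has non-coverage at least $1/4-o(1)$, which contradicts $\alpha<1/4$.

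(ii) Form $b=\lfloor\epsilon n_0\rfloor$ strata of $q$ units, select one unit uniformly from each, and use Poisson sampling with probability $f$ elsewhere, all independently. Then $D=-b(q-1)\log(1-1/q)\le b$, and the void probability of $W$ is at most $e^{-f|W|}$.

Consider two random populations, both zero outside these strata. In the first, all units of a stratum share one random sign, independently across strata. In the second, all units in the strata have independent random signs. The data have the same law in the two cases.

In the first case, $Y=\hat Y_{HT}$ and $V_{HT}=0$. An efficient interval thus has length $o_p(s_N)$ and contains $\hat Y_{HT}$ with probability at least $1-\alpha-o(1)$. Both statements concern only the data, so they also hold in the second case. There the interval also contains $Y$ with probability at least $1-\alpha-o(1)$. Hence, for every $x>0$,
$$
\P(|\hat Y_{HT}-Y|\le xs_N)\ge1-2\alpha-o(1).
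$$
But in the second case, $\hat Y_{HT}-Y$ is a sum of $b$ independent centered terms, each bounded by $2q$ and with variance $q(q-1)$. It is asymptotically normal with standard deviation of exact order $s_N$. Taking $x$ small gives a contradiction.
\end{proof}

\end{document}
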